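# When Does an Urn Learning Algorithm for 2×2 Games Cycle Almost Surely?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Arthur's normalized urn scheme for learning in a 2×2 game without a strict Nash equilibrium. Posch showed that the strategies cycle with positive probability, and that they otherwise tend to the mixed equilibrium or to the boundary of the strategy space. We decide, for every such game with positive payoffs and no ties, which of these alternatives occur. Convergence to the equilibrium always has probability zero. A path that avoids the boundary is asymptotic to one periodic solution of the replicator equation, and the initial value of this solution has a density. The boundary is avoided almost surely if and only if the losing payoffs are at most one and an explicit map of the half line lies below the diagonal. If only the second condition fails, then with positive probability the process spirals out to the whole boundary, although its mean motion is conservative. *Journal of Economic Literature Classification Number: C73*

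## 1 Introduction

A mixed Nash equilibrium is hard to justify as the outcome of trial and error. A player who reinforces whatever has paid well gives the opponent a reason to change, and the two may chase each other forever. For a given learning rule one would like to know whether this is merely possible, or whether it is what must happen.

Posch (1994, 1997) studied cycling for the urn scheme of Arthur (1993). His main result (Theorem 6 of the 1994 paper) concerns 2×2 games without a strict equilibrium. It states that with positive probability the strategies approach a closed orbit of the replicator equation and wind around it, and that almost every other path converges to the mixed equilibrium or to the boundary. It does not say whether these other paths have positive probability.

In this paper we answer that question. The equilibrium is never learned, and we give a necessary and sufficient condition on the payoffs for the boundary to be avoided. All critical cases are included.

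The condition reveals a second kind of cycling. An action that has been abandoned for a long time can become so unlikely that it is no longer tried. It then loses weight faster than the replicator equation predicts, and it recovers later. During this delay an action of the opponent is driven still further down. For an open set of games the delays sustain each other, and the process can spiral to the boundary although no pure profile is able to trap it.

Section 2 reviews earlier results and section 3 defines the process. Sections 4 and 5 treat the interior and the boundary. In section 6 we state the classification and apply it to matching pennies. The appendix contains the proofs.

## 2 Urn Models and Earlier Results

The standard tool for generalized urns is comparison with a differential equation; see Benaïm (1999). Pemantle (1990) showed that linearly unstable rest points are not attained if the noise is nondegenerate. This covers neither of our two questions. The mixed equilibrium is a center, and the noise degenerates on the boundary.

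Later work on the boundary has dealt with rest points. For the scheme without normalization, Hopkins and Posch (2005) proved that linearly unstable boundary rest points of two person games are not attained; see also Beggs (2005). The normalized scheme, in contrast, can be absorbed at a vertex that is not an equilibrium, depending on the size of its steps (Posch, 1997; Hopkins and Posch, 2005).

For a single decision maker the exact threshold was found by Lamberton, Pagès and Tarrès (2004). Their two-armed bandit algorithm with steps $C/(n+C)$ can converge to the inferior arm if and only if $C$ times the success probability of that arm exceeds one. The vertex criterion in Proposition 2 below is the two player counterpart, and its mechanism is not new. Excluding the vertices does not exclude the boundary, however. To our knowledge, neither the criterion for the whole boundary nor the exclusion of the center has been obtained before.

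Noise that does not fade is known to push learning in zero-sum games to the boundary (Bailey, Nagarajan and Piliouras, 2021; Engel and Piliouras, 2023). Here the steps are square summable, and the outcome depends on the payoffs.

We borrow three methods.

- Return maps near a heteroclinic cycle are classical for deterministic game dynamics (Hofbauer and Sigmund, 1988).
- Describing small populations by piecewise linear exponents is familiar from Durrett and Mayberry (2011) and Champagnat, Méléard and Tran (2021).
- To obtain a density we compare the process with a conditionally Gaussian one, following Fournier and Printems (2010) and Debussche and Romito (2014).

## 3 The Learning Algorithm for a Cyclic 2×2 Game

As in Posch (1994), all payoffs are positive and every action has a unique best reply. If there is no strict equilibrium, the best replies form a cycle through all four actions. We number the actions by $k\in\{1,2,3,4\}$, read modulo 4, so that $k+1$ is the best reply to $k$. One player owns the actions 1 and 3, the other 2 and 4.

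Action $k$ earns its *winning payoff* $w_k$ against $k-1$, and its *losing payoff* $\ell_k$ against $k+1$. The best reply condition reads
$$d_k:=w_k-\ell_{k+2}>0 .$$

Let $p_k(n)$ be the probability of action $k$ in round $n$, so that $p_k+p_{k+2}=1$. In round $n$ each urn holds $n$ balls, and $np_k(n)$ balls are of type $k$; this need not be an integer. The players draw independently. Each adds as many balls of the type drawn as the payoff received, and rescales the urn to $n+1$ balls. If $\pi$ is the payoff of the owner of $k$, then
$$p_k(n+1)=\frac{np_k(n)+\pi\,\mathbf 1\{k\text{ is played}\}}{n+\pi}.\tag{1}$$
Keeping $Cn$ balls instead, as Arthur allows, amounts to dividing all payoffs by $C$.

The state is $p(n)=(p_1(n),p_2(n))\in Q:=[0,1]^2$, and $p(1)$ is an arbitrary interior point. We write $v_k$ for the vertex $p_k=p_{k+1}=1$, and $\mathbf F_n$ for the history before round $n$. By (1),
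$$p(n+1)=p(n)+\frac1n f(p(n))+\frac1n\mu_n+O(n^{-2}),\tag{2}$$
where $\mu_n$ is bounded, $\mathbf E(\mu_n\mid\mathbf F_n)=0$, and the component of $f$ belonging to $p_k$ is
$$f_k(p)=p_kp_{k+2}\,(d_kp_{k-1}-d_{k+2}p_{k+1}).\tag{3}$$

Let $\Phi_s$ be the flow of the replicator equation $\dot p=f(p)$. It preserves the strictly convex function
$$V(p):=-\sum_k d_{k-1}\log p_k ,$$
whose minimum is at the mixed equilibrium $\theta$. All other interior orbits are closed curves around $\theta$.

## 4 Convergence Results

Let $\mathcal B:=\{\min_kp_k(n)\to0\}$ be the event of convergence to the boundary. The first statement is essentially Posch's. We include a proof because we need a quantitative form of it.

**Proposition 1** *We have $\mathbf P(\mathcal B)<1$. Almost surely on the complement of $\mathcal B$, the sequence $V(p(n))$ is bounded.*

Away from the boundary, the process selects both an orbit and a phase on it.

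**Theorem 1** *Almost surely on the complement of $\mathcal B$ there is a point $\xi\in\operatorname{int}Q$ such that*
$$\|p(n)-\Phi_{\log n}(\xi)\|=O(n^{-a})\quad\text{for every }a<1/2.\tag{4}$$
*The distribution of $\xi$ on this event is absolutely continuous with respect to Lebesgue measure on $Q$.*

Hence convergence to $\theta$, or to any prescribed closed orbit, has probability zero. We speak of *interior cycling* if (4) holds with $\xi\ne\theta$. Such a path cycles in the sense of Posch.

## 5 Cycling along the Boundary

We speak of *boundary cycling* if the set of limit points of the path is the whole boundary of $Q$ and its winding angle around $\theta$ diverges.

**Proposition 2** *Almost surely on $\mathcal B$, the process either converges to a vertex or exhibits boundary cycling. It converges to $v_k$ with positive probability if and only if $\ell_k>1$.*

For the rest of this section let all $\ell_k\le1$. For $h\ge0$ put
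$$\rho_k(h):=\begin{cases}\dfrac{d_{k+2}}{d_{k+2}+h},&h\le1,\\[3mm]\dfrac{d_{k+2}}{d_{k+2}+1}\cdot\dfrac{1-\ell_k}{h-\ell_k},&h>1.\end{cases}$$
For $0\le r\le1$ put
$$\Gamma_k(r):=\begin{cases}d_{k+1}(1-r),&d_{k+1}\le1,\\[1mm]\max\Big\{d_{k+1}(1-r),\ w_{k+1}-\dfrac{(w_{k+1}-1)\,d_{k+1}}{d_{k+1}-1}\,r\Big\},&d_{k+1}>1.\end{cases}$$
The second entry of the maximum exceeds the first exactly when the first exceeds 1. Define
$$G_k(h):=\begin{cases}w_{k+1}&\text{if }\ell_k=d_{k+1}=1\text{ and }h>2,\\ \Gamma_k(\rho_k(h))&\text{otherwise,}\end{cases}\qquad G:=G_4\circ G_3\circ G_2\circ G_1.\tag{5}$$
We call the first line of (5) the *exceptional case*. Each $G_k$ is nondecreasing and left continuous, with $G_k(0)=0$ and $0<G_k(h)\le w_{k+1}$ for $h>0$.

These maps have the following meaning, which the appendix makes precise. Suppose that the process heads for $v_k$ in round $N$, and that the best reply $k+2$ has probability $N^{-h}$. If $h>1$, there is less than one ball of this type, and at first its number grows only through the rescaling. The action takes over in a round $\tau$ with $\log N/\log\tau\approx\rho_k(h)$. By then the next best reply has fallen to a probability of about $\tau^{-G_k(h)}$. Thus $G$ describes one turn around the square.

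**Theorem 2** *Let $\ell_k\le1$ for all $k$. Then $\mathbf P(\mathcal B)=0$ if and only if*
$$G(h)<h\quad\text{for all }h>0.\tag{6}$$

## 6 Classification of the Dynamics

Theorems 1 and 2 and the two propositions together give the main result.

**Theorem 3** *Consider a 2×2 game with positive payoffs, unique best replies and no strict Nash equilibrium. From every interior initial state, the learning process almost surely exhibits interior cycling, exhibits boundary cycling, or converges to a vertex. In particular, it converges to the Nash equilibrium with probability zero. Interior cycling always has positive probability. Moreover:*

1. *If all $\ell_k\le1$ and (6) holds, interior cycling has probability one.*
2. *If all $\ell_k\le1$ and (6) fails, interior and boundary cycling both have positive probability, and one of them occurs almost surely.*
3. *If some $\ell_k>1$, the process converges to a vertex with positive probability. The attainable vertices are exactly the $v_k$ with $\ell_k>1$.*

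Thus the process winds around the equilibrium forever with probability one exactly in cases 1 and 2. It cycles in Posch's sense with probability one exactly in case 1. In case 3 we do not determine whether boundary cycling occurs as well.

Since $G$ is piecewise fractional linear, (6) reduces to finitely many quadratic inequalities. We give two applications.

**Corollary 1** *If $\ell_k\le1$ and $d_k\le1$ for all $k$, interior cycling has probability one.*

**Proof:** We have $w_1\le2$, so $G(h)<h$ for $h>2$. Each $G_k$ maps $[0,2]$ into $[0,1]$, which settles $1<h\le2$. For $0<h\le1$ we have $G_k(h)<hd_{k+1}/d_{k+2}$, and the four factors multiply to one. □

**Corollary 2** *In matching pennies, with $w_k=w>\ell=\ell_k$ for all $k$, interior cycling has probability one if and only if*
$$\ell\le1\ \text{ and }\ w+\ell<3,\qquad\text{or}\qquad(w,\ell)=(2,1).$$

**Proof:** We may assume $\ell\le1$. Put $d=w-\ell$. The $G_k$ coincide and are monotone, so (6) fails exactly when $G_1(h)\ge h$ for some $h>0$. For $0<h\le1$ we have $G_1(h)=dh/(d+h)<h$.

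If $d\le1$, the stated condition holds and Corollary 1 applies. If $d>1$ and $h>1$, then $G_1(h)\ge h$ is equivalent to
$$(w-h)(h-\ell)\ge\frac{d^2(w-1)(1-\ell)}{d^2-1}.$$
The left side has its maximum $d^2/4$ at $h=(w+\ell)/2$. Since $d^2-4(w-1)(1-\ell)=(w+\ell-2)^2$ and $w+\ell>1$, the inequality has a real solution exactly when $w+\ell\ge3$. In that case the maximizer exceeds 1. □

The game simulated in Posch (1994) has $(w,\ell)=(2,1)$. It cycles in the interior almost surely, but any increase of $w$ or of $\ell$ destroys this property.

The classification cannot be read off the replicator equation. The games with $w=\ell+2$ all have the same mean motion. They belong to case 1 for $\ell<1/2$, to case 2 for $1/2\le\ell\le1$, and to case 3 for $\ell>1$.

## 7 Appendix

The letters $c$ and $C$ denote positive constants which may change from line to line. We write $d_-=\min d_k$ and $d_+=\max d_k$, and $\bar\pi$ for the largest payoff.

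### The interior

**Lemma 1** *Let $\kappa=d_-/(8d_+)$. On the event $\min_kp_k(n)\ge n^{-\kappa}$,*
$$\mathbf P\Big(\sup_{m\ge n}V(p(m))\le V(p(n))+1\ \Big|\ \mathbf F_n\Big)\ge1-Cn^{-1/2}.$$

**Proof:** By (1), the increment of $\log p_k$ in round $m$ is
$$\log\Big(1+\frac{\pi\mathbf 1\{k\text{ is played}\}}{mp_k}\Big)-\log\Big(1+\frac\pi m\Big).$$
Its conditional mean is $f_k/(mp_k)+O(1/(m^2p_k))$, and its conditional second moment is $O(1/(m^2p_k))$. Since $V$ is invariant, the conditional mean and second moment of the increment of $V$ are both $O(1/(m^2\min_kp_k))$.

Now
$$d_-\log(1/\min_kp_k)\le V\le4d_+\log(1/\min_kp_k).$$
Hence $1/\min_kp_k(m)\le Cn^{1/2}$ until $V$ first exceeds $V(p(n))+1$. The drifts and variances up to that time therefore sum to $O(n^{-1/2})$. Doob's inequality gives the claim. □

**Proof of Proposition 1:** Outside $\mathcal B$ the hypothesis of Lemma 1 holds infinitely often. By Lévy's zero-one law, $V(p(n))$ is almost surely bounded there.

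If both players always choose an action whose current probability is at most $1/2$, all $p_k$ stay above a positive constant. Every finite stretch of such play has positive probability. Lemma 1 then gives $\mathbf P(\mathcal B)<1$. □

**Proof of Theorem 1:** Fix $L>V(p(1))$. The set $Q_L=\{V\le L\}$ is compact, convex and invariant. Let $\sigma$ be the first round with $p(n)\notin Q_L$. By Proposition 1 it suffices to prove the assertions on $\{\sigma=\infty\}$ for each integer $L$. Constants may depend on $L$. We write $\tilde O$ for a bound that holds up to a constant and a power of the logarithm of the index.

*Step 1: the flow.* On every sublevel set of $V$,
$$\|D^i\Phi_s\|\le C(1+|s|)^i,\qquad i=1,2.\tag{7}$$
To see this, let $T(z)$ be the period of the orbit through $z$. It is smooth for $z\ne\theta$. We have $f=p_1p_2p_3p_4\,(-\partial_2V,\partial_1V)$, and the Hessian of $V$ is positive definite. In Morse coordinates at $\theta$, the field $f$ is therefore the rotation field times a smooth nonvanishing function $\omega$. There $T(z)$ is the integral of $1/|\omega|$ over the rotations of $z$. So $T$ extends to a smooth positive function at $\theta$.

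Now differentiate the identity $\Phi_s(z)=\Phi_{s-jT(z)}(z)$, with a fixed integer $j$ for which $|s-jT|\le T$ at the point considered. This gives (7).

*Step 2: convergence.* Put $\xi_n=\Phi_{-\log n}(p(n))$. We have $\Phi_{\log(1+1/n)}(p)=p+f(p)/n+O(n^{-2})$. Hence (2) and (7) give, for $n<\sigma$,
$$\xi_{n+1}-\xi_n=\frac1nD\Phi_{-\log(n+1)}(p(n))\,\mu_n+\tilde O(n^{-2}).$$
The first term is a martingale difference of size $\tilde O(1/n)$. Its conditional covariance has the form $n^{-2}\Sigma_n(\xi_n)$, for a deterministic function $\Sigma_n$.

The four possible values of $f+\mu_n$ have components $\pi(\mathbf 1\{k\text{ is played}\}-p_k)$, $k=1,2$. They lie in the four open quadrants, so they are not collinear. Thus the covariance of $\mu_n$, which is smooth in $p$, is uniformly positive definite on $Q_L$. By (7), the norms of $\Sigma_n$ and $\Sigma_n^{-1}$ and the Lipschitz constant of $\Sigma_n$ are $\tilde O(1)$ on $Q_L$. Composing with the nearest point projection onto $Q_L$ extends $\Sigma_n$ to the plane with the same bounds.

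For $n\ge\sigma$ we redefine the sequence by $\xi_{n+1}=\xi_n+n^{-1}\Sigma_n(\xi_n)^{1/2}e_n$. Here the $e_n$ are independent of each other and of the game, are uniform on $\{-1,1\}^2$, and are added to the filtration. The above description of the increments now holds for all $n$. Hence $\xi_n$ converges almost surely to some $\xi$, and
$$\sup_{m\ge n}\mathbf E(\|\xi_m-\xi_n\|\mid\mathbf F_n)=\tilde O(n^{-1/2}).\tag{8}$$
Azuma's inequality and the Borel–Cantelli lemma give $\|\xi_n-\xi\|=O(n^{-a})$ for all $a<1/2$. With (7), this proves (4) on $\{\sigma=\infty\}$.

*Step 3: the density.* Let $\mathcal L$ be the law of $\xi$. For $\lambda\ge2$ let $\psi_\lambda$ be the centered Gaussian density with covariance $\lambda^{-2}I$. Take a measurable $b$ with $|b|\le1$, and put $\varphi=(\psi_{2\lambda}-\psi_\lambda)*b$. Then $\|D^i\varphi\|\le C\lambda^i$ for $i\le3$.

Condition on $\mathbf F_n$. For $m\ge n$ let $\varphi_m$ be the convolution of $\varphi$ with the centered Gaussian law of covariance $\sum_{j\ge m}j^{-2}\Sigma_j(\xi_n)$. Thus $\varphi_m$ is the average of $\varphi_{m+1}$ over one Gaussian step. Expand $\varphi_{m+1}$ to second order at $\xi_m$, once for this Gaussian step and once for the true step. By (8),
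$$\big|\mathbf E\big(\varphi_{m+1}(\xi_{m+1})-\varphi_m(\xi_m)\mid\mathbf F_n\big)\big|=\tilde O\big(\lambda m^{-2}+\lambda^2m^{-2}n^{-1/2}+\lambda^3m^{-3}\big).$$
Summing over $m\ge n$ yields
$$\big|\mathbf E(\varphi(\xi)\mid\mathbf F_n)-\varphi_n(\xi_n)\big|=\tilde O\big(\lambda n^{-1}+\lambda^2n^{-3/2}+\lambda^3n^{-2}\big).$$

The Gaussian density $u$ that defines $\varphi_n$ has $\|\nabla u\|_1=\tilde O(n^{1/2})$. Also $\|\psi_\lambda*u-u\|_1\le C\lambda^{-1}\|\nabla u\|_1$. Hence $|\varphi_n|=\tilde O(n^{1/2}/\lambda)$.

Choose $n=\lceil\lambda^{8/5}\rceil$ and take the supremum over $b$. We obtain
$$\|(\psi_{2\lambda}-\psi_\lambda)*\mathcal L\|_1=\tilde O(\lambda^{-1/5}).$$
So the densities $\psi_{2^j}*\mathcal L$ form a Cauchy sequence in $L^1$. They converge weakly to $\mathcal L$, which therefore has a density. The same is then true for the distribution of $\xi$ on $\{\sigma=\infty\}$. □

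### Passages near a vertex

Fix $k$ and abbreviate
$$x=p_{k+2},\quad y=p_{k+3},\qquad\ell=\ell_k,\quad g=d_{k+2},\quad w=w_{k+1},\quad d=d_{k+1}.$$
The vertex $v_k$ is the point $x=y=0$. With $\eta=d_-/(32d_+)$, put
$$R_k=\{x<\tfrac12,\ y<\tfrac34,\ \min(x,y)<\eta\},\qquad S_k=\{x<\eta,\ \tfrac14\le y\le\tfrac12\}.$$

A *passage* starts in a round $N$ with $p(N)\in R_k$ and $y_N\le1/2$. It ends in the first round $\tau\le\infty$ after $N$ in which the state is outside $R_k$. We always take $N$ larger than a fixed constant, so that in particular all steps are smaller than $1/4$. In Lemmas 2 to 6 probabilities are conditional on $\mathbf F_N$, and constants do not depend on $N$ or $p(N)$. By the strong Markov property these lemmas also apply at stopping times.

A finite passage ends in one of three ways:

- (i) $y_\tau\ge3/4$;
- (ii) $y_\tau<3/4$ and $\min_jp_j(\tau)\ge\eta$;
- (iii) $p(\tau)\in S_{k+1}$.

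In cases (ii) and (iii) we have $x_\tau\ge\eta$.

Let $\chi_n$ be the indicator that the profile played in round $n$ is not $(k,k+1)$. We measure the departure from pure play by
$$a_n=\frac{x_n+y_n+\chi_n+1/n}{n},\qquad A_n=\sum_{N\le m<n\wedge\tau}a_m .$$
Note that $A_n$ is $\mathbf F_n$-measurable.

**Lemma 2** *We have $\mathbf EA_\infty\le C$. Almost surely on $\{\tau=\infty\}$ the process converges to $v_k$. Ending (i) has probability $O(1/N)$, and almost surely only finitely many passages end in this way.*

**Proof:** By (3),
$$f_{k+2}=x(1-x)\big(g(1-y)-d_ky\big),\qquad f_{k+3}=y(1-y)\big(d_{k+3}x-d(1-x)\big).$$
On $R_k$ we have $xy\le\eta(x+y)$, and so
$$f_{k+2}-f_{k+3}\ge\frac{d_-}8(x+y)-2d_+xy\ge\frac{d_-}{16}(x+y).$$
As $x-y$ is bounded, (2) and optional stopping give $\mathbf E\sum_{N\le n<\tau}(x_n+y_n)/n\le C$. Since $\mathbf E(\chi_n\mid\mathbf F_n)\le x_n+y_n$, the first claim follows.

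By (1), $\|p(n+1)-p(n)\|\le Ca_n$. So if $\tau=\infty$ and $A_\infty<\infty$, the path converges, and its limit has $x+y=0$.

Suppose the passage ends by (i), and let $m<\tau$ be the last round with $y_m\le1/2$. For $m<n<\tau$ we have $x_n<\eta$, hence $f_{k+3}\le0$. By (2), the martingale $\sum\mu_n/n$ must then oscillate by at least $1/5$ after round $N$. This has probability $O(1/N)$ by Doob's inequality. It happens for only finitely many $N$, since the martingale converges almost surely. □

We next study the numbers of balls $X_n=nx_n$ and $Y_n=ny_n$. Let $Z$ be either of them. "The action" means $k+2$ for $X$ and $k+3$ for $Y$. Put
$$(\beta,\gamma)=(1-\ell,\ 1+g)\ \text{ for }X,\qquad(\beta,\gamma)=(1-w,\ 1-d)\ \text{ for }Y.$$
Here $\beta$ is the growth exponent while the action is not played, and $\gamma$ is the mean growth exponent.

**Lemma 3** *There is a constant $C_0\ge1$ with the following property. Let $K\ge1$, $\Lambda=e^{C_0K}$ and $\Omega_K=\{A_\infty\le K\}$. Let $\sigma\ge N$ be a stopping time, and let $\nu\in[\sigma,\infty]$ be an $\mathbf F_\sigma$-measurable round. On $\{\sigma<\tau\}$ write $\mathbf P_\sigma=\mathbf P(\,\cdot\mid\mathbf F_\sigma)$ and*
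$$\underline Z_n=Z_\sigma(n/\sigma)^\beta,\qquad\overline Z_n=Z_\sigma(n/\sigma)^\gamma.$$

*(a) If $\sigma\le n\le\tau$ and $A_n\le K$, then $Z_n\ge\underline Z_n/\Lambda$. If moreover the action is not played in rounds $\sigma,\dots,n-1$, then $Z_n\le\Lambda\underline Z_n$.*

*(b)* $\ \mathbf P_\sigma(\Omega_K,\ \text{the action is played in some round }\sigma\le n<\nu\wedge\tau)\le\Lambda\sum_{\sigma\le n<\nu}\underline Z_n/n$.

*(c)* $\ \mathbf P_\sigma(\Omega_K,\ Z_n>\Lambda\overline Z_n\text{ for some }\sigma\le n\le\tau)\le e^{-K}$.

*(d)* $\ \mathbf P_\sigma(\Omega_K,\ Z_n<\overline Z_n/\Lambda\text{ for some }\sigma\le n\le\nu\wedge\tau)\le\Lambda\sum_{\sigma\le n<\nu}1/(n\overline Z_n)$.

**Proof:** By (1),
$$Z_{n+1}=\big(Z_n+\pi\mathbf 1\{\text{the action is played}\}\big)\frac{n+1}{n+\pi}.$$
If $\chi_n=0$, then $1-\pi=\beta$. So the last factor always equals $(1+1/n)^\beta e^{O(a_n)}$, which gives (a). The action is played in round $n$ with conditional probability $Z_n/n$. Summing over the round of its first use and applying (a) gives (b).

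Let $z=Z/n$. The increment of $z$ is $\frac\pi{n+\pi}(\mathbf 1\{\text{played}\}-z)$. Its conditional mean is $z(\gamma-1+O(x+y))/n+O(z/n^2)$, and its conditional variance is $O(z/n^2)$. Hence
$$\mathbf E(Z_{n+1}\mid\mathbf F_n)=Z_n(1+1/n)^\gamma e^{r_n},\qquad\operatorname{Var}(Z_{n+1}\mid\mathbf F_n)\le CZ_n/n,\tag{9}$$
where $r_n$ is $\mathbf F_n$-measurable and $|r_n|\le Ca_n$. Therefore
$$W_n:=\frac{Z_n}{\overline Z_n}\exp\Big(-\sum_{\sigma\le m<n}r_m\Big),\tag{10}$$
stopped at $\tau$, is a positive martingale with $W_\sigma=1$. It exceeds $e^K$ with probability at most $e^{-K}$. This gives (c).

For (d), stop $W$ also at $\nu$ and as soon as $A_n>K$. Before this time,
$$\operatorname{Var}(W_{n+1}\mid\mathbf F_n)\le\frac{CW_n^2}{nZ_n}\le\frac{Ce^{CK}W_n}{n\overline Z_n}.$$
The stopped martingale has mean one. By Doob's inequality, it falls below $1/2$ with probability at most $Ce^{CK}\sum_{\sigma\le n<\nu}1/(n\overline Z_n)$. Taking $C_0$ large finishes the proof. □

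From now on we use the logarithmic variables
$$t=\log N,\qquad t'=\log\tau,\qquad U=-\log x_N,\qquad U'=-\log y_\tau .$$
Thus $X_N=e^{t-U}$. After ending (iii), the pair $(t',U')$ is the pair $(t,U)$ of the next passage. For $\ell<1$ put $s=t+(U-t)/(1-\ell)$. Then
$$\frac t{\rho_k(U/t)}=\begin{cases}t+U/g&\text{if }U\le t,\\(1+1/g)\,s&\text{if }U>t\text{ and }\ell<1.\end{cases}\tag{11}$$

**Lemma 4** *Let $\ell\le1$ and $\epsilon>0$. There is a $D$ such that every passage satisfies, with probability at least $1-\epsilon$,*
$$t'\le\begin{cases}t/\rho_k(U/t)+D&\text{if }\ell<1\text{ or }U\le t,\\(1+1/g)\,t+De^{U-t}&\text{if }\ell=1\text{ and }U>t.\end{cases}$$
*In particular $\tau<\infty$ almost surely.*

**Proof:** By Lemma 2, choose $K$ with $\mathbf P(\Omega_K)\ge1-\epsilon/3$. Then choose $M\ge1$ with $2\Lambda/M\le\epsilon/3$.

Put $m=\lceil e^s\rceil$ if $\ell<1$ and $U>t$, and $m=N$ otherwise. If $\tau\le m$ the bound holds, so assume $m<\tau$. In the first case Lemma 3(a) gives $X_m\ge1/\Lambda$ on $\Omega_K$. In the other cases $X_m=e^{t-U}$.

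Let $\sigma$ be the first $n\ge m$ with $X_n\ge M$, or $A_n>K$, or $n=\tau$. Since $\beta\ge0$ and $\gamma>1$, Lemma 3(a) and (9) give, for $m\le n<\sigma$,
$$\mathbf E(X_{n+1}-X_n\mid\mathbf F_n)\ge\frac{X_m}{\Lambda n}-CMa_n .$$
The increments of $X$ are bounded, and $\sum_{m\le n<\sigma}a_n\le K+4$. Optional stopping yields
$$\frac{X_m}\Lambda\,\mathbf E\big(\log(\sigma/m)\mid\mathbf F_m\big)\le M+C+CM(K+4).$$
So, outside an event of probability $\epsilon/3$,
$$\log\sigma\le\log m+D_1/X_m,\tag{12}$$
where $D_1$ depends only on $\epsilon$ and the game. If $\sigma=\tau$, this proves the bound.

Otherwise $X_\sigma\ge\max(M,X_m)$ on $\Omega_K$. Apply Lemma 3(d) with $\nu=\infty$. Outside a further event of probability $2\Lambda/M$,
$$n\ge X_n\ge X_\sigma(n/\sigma)^{1+g}/\Lambda\qquad\text{for }\sigma\le n\le\tau .$$
Hence $\tau$ is finite, and
$$gt'\le(1+g)\log\sigma-\max(0,\log X_m)+\log\Lambda .$$
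Inserting (12) and comparing with (11) gives the bound in each case. □

**Proof of Proposition 2:** At a state with $\min_jp_j<\eta$ there is a $k$ with $p_k>1/2$ and $p_{k+1}\ge1/2$. A passage starts there. On $\mathcal B$, late passages cannot end by (ii), and by Lemma 2 they almost surely do not end by (i). So either some passage is infinite and the path converges to a vertex, or the path eventually consists of consecutive passages from $S_k$ to $S_{k+1}$, from $S_{k+1}$ to $S_{k+2}$, and so on.

In the second case the distance to the boundary and the step size tend to zero. Each passage stays in its set $R_k$. It leads from near the midpoint of one edge at $v_k$ to near the midpoint of the other. So the winding angle diverges and every boundary point is a limit point.

Convergence to $v_k$ requires an infinite passage in $R_k$. By Lemma 4 this has probability zero if $\ell_k\le1$.

Now let $\ell=\ell_k>1$. With positive probability $(k,k+1)$ is played in all rounds before $N$. For large $N$ a passage then starts with $x_N<\eta$ and $X_N=O(N^{1-\ell})$. Fix $K$ with $\mathbf P(\Omega_K)\ge3/4$. By Lemma 3(b), the probability that $\Omega_K$ occurs and $k+2$ is played during the passage is $O(N^{1-\ell})$. If $k+2$ is not played, $x$ decreases, and this excludes endings (ii) and (iii). Ending (i) has probability $O(1/N)$. So for large $N$ the passage is infinite with probability at least $1/2$, and Lemma 2 applies. □

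The next two lemmas compare a passage with the map $G_k$. The upper bound keeps an additive margin, which lets us handle the discontinuities of $G_k$.

**Lemma 5** *Let $\ell\le1$ and $h,\epsilon,L'>0$. There is an $L>0$ such that every passage starting in $S_k$ with $U\le ht-L$ satisfies $U'\le G_k(h)\,t'-L'$ with probability at least $1-\epsilon$.*

**Proof:** Since $U>0$, we have $t\ge L/h$. So $N$ is large when $L$ is large. The constants $D,K,\delta,D'$ below do not depend on $L$.

We work on the event of Lemma 4, applied with $\epsilon/3$. Put $\rho=\rho_k(h)$. If $\rho>0$, then $1/\rho_k$ has slope at least $1/g$ on $[0,h]$, so $t'\le t/\rho-L/g+D$. If $\rho=0$, then $t-\rho t'=t\ge L/h$. In both cases
$$t-\rho t'\to\infty\quad\text{uniformly as }L\to\infty.\tag{13}$$
Unless $\ell=1$ and $h>2$, Lemma 4 also gives $t'\le Ct+D+De^{t-L}$, with $C$ depending on $h$. Then
$$t'/N\to0\quad\text{uniformly as }L\to\infty.\tag{14}$$

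Choose $K$ with $\mathbf P(\Omega_K)\ge1-\epsilon/3$, and work on $\Omega_K$. Recall that $N/4\le Y_N\le N/2$. In the exceptional case Lemma 3(a) gives $U'\le wt'-wt+\log(4\Lambda)$, which proves the claim for large $L$.

In the other cases we apply Lemma 3(d) to $Y$, with $\sigma=N$ and
$$\nu=\infty\ \ (d<1),\qquad\nu=\lfloor Ne^{\delta N}\rfloor\ \ (d=1),\qquad\nu=\lfloor(\delta N^d)^{1/(d-1)}\rfloor\ \ (d>1).$$
For fixed $\delta>0$ and large $N$, the sum in Lemma 3(d) is at most $C\delta$. Choose $\delta$ with $C\Lambda\delta\le\epsilon/3$. We may then assume $Y_n\ge\overline Y_n/\Lambda$ for $N\le n\le\nu\wedge\tau$.

If $\tau\le\nu$, this gives $U'\le d(t'-t)+D'$. By (14), for large $L$ the alternative $\tau>\nu$ is possible only if $d>1$. Then $Y_\nu\ge1/(4\delta\Lambda)$, and Lemma 3(a) from round $\nu$ gives
$$U'\le wt'-\frac{(w-1)d}{d-1}\,t+D'.$$
Either way, $U'\le t'\Gamma_k(t/t')+D'$. The slopes of $\Gamma_k$ are at most $-d$, and $t/t'\ge\rho$ for large $L$. Hence
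$$U'\le G_k(h)\,t'-d\,(t-\rho t')+D',$$
and (13) finishes the proof. □

**Lemma 6** *Let $\ell\le1$ and $h_0>0$. There are $c,C,t_0>0$ with the following property. Let $h\ge h_0$, and let a passage start in $S_k$ with $t\ge t_0$ and $U/t\ge h+t^{-1/3}$. Then with probability at least $1-Ct^{-1/2}$ it ends in $S_{k+1}$, and*
$$t'\ge(1+c)\,t,\qquad U'/t'\ge G_k(h)-t^{-1/3}.$$

**Proof:** Take $K=\sqrt t$, so that $\log\Lambda=C_0\sqrt t$. Throughout, $t$ is large. We discard a bounded number of events of probability $O(1/K)$. The first are the complement of $\Omega_K$ and ending (i). The others are the events excluded in the estimates below. In particular we have $\tau<\infty$ and $X_\tau\ge\eta\tau$.

*Step 1: the duration.* Lemma 3(c), applied to $X$ from a round $\sigma<\tau$, gives
$$gt'\ge(1+g)\log\sigma-\log X_\sigma-CK.\tag{15}$$
If $h\le1$, take $\sigma=N$. Since $U\ge ht+t^{2/3}$, we get $t'\ge t+U/g-CK\ge t/\rho_k(h)$.

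Let $h>1$. Then $X_N\le\Lambda^{-2}$. If $\ell<1$, let $\nu$ be the last round with $X_N(\nu/N)^{1-\ell}\le\Lambda^{-2}$. If $\ell=1$, let $\nu=\lfloor N\exp(\Lambda^{-2}/X_N)\rfloor$. In both cases the bound in Lemma 3(b) is $O(1/\Lambda)$. So we may assume that $k+2$ is not played in the rounds $N\le n<\nu\wedge\tau$. Then $x_{\nu\wedge\tau}<\eta$, and hence $\tau>\nu$.

For $\ell<1$ we have $\log\nu\ge s-CK$, and $X_\nu\le1$ by Lemma 3(a). Now (15) with $\sigma=\nu$, together with (11), gives $t'\ge t/\rho_k(U/t)-CK\ge t/\rho_k(h)$. For $\ell=1$, the inequality $\tau>\nu$ gives
$$t'\ge\Lambda^{-2}e^{U-t}\ge\exp\big((h-1)t+t^{2/3}/2\big).\tag{16}$$
In all cases
$$t/t'\le\rho_k(h)+1/t.\tag{17}$$
Since $\rho_k(h)\le\rho_k(h_0)<1$, this implies $t'\ge(1+c)t$.

*Step 2: the decline of $Y$.* Lemma 3(c) gives
$$Y_n\le\Lambda N(n/N)^{1-d}\qquad\text{for }N\le n\le\tau.\tag{18}$$
Hence $U'\ge d(t'-t)-CK$.

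Suppose $w>1$, and let $\sigma$ be a stopping time. On the event $\{\sigma<\tau,\ Y_\sigma\le\Lambda^{-2}\}$, the bound in Lemma 3(b) with $\nu=\infty$ is $O(1/\Lambda)$. So on this event we may assume that $k+3$ is not played again during the passage. Lemma 3(a) then gives
$$U'\ge wt'-(w-1)\log\sigma.\tag{19}$$

If $d>1$, then $w>1$. Let $\sigma$ be the first round from $N$ on in which the right side of (18) is at most $\Lambda^{-2}$. Then $\log\sigma\le dt/(d-1)+CK$. We claim that
$$U'\ge wt'-\frac{(w-1)d}{d-1}\,t-CK .$$
For $\sigma<\tau$ this follows from (19). For $\tau\le\sigma$ it follows from $U'\ge d(t'-t)-CK$, because
$$wt'-\frac{(w-1)d}{d-1}\,t-d(t'-t)=(w-d)\Big(t'-\frac{dt}{d-1}\Big)\le CK .$$
Thus for every $d$ we have $U'\ge t'\Gamma_k(t/t')-CK$. Since $\Gamma_k$ is decreasing and Lipschitz, (17) gives the required bound on $U'/t'$, except in the exceptional case.

*Step 3: the exceptional case.* Let $\ell=d=1$ and $h>2$. Then $w>1$. The count $Y$ has mean growth exponent zero, and we show that it dies out before the passage ends.

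Let $W$ be the martingale (10) for $Y$, started at $N$. Put $J=W_{n+1}/W_n=y_{n+1}/\mathbf E(y_{n+1}\mid\mathbf F_n)$. The ratio $y_{n+1}/y_n$ is at least $1+c/Y_n$ with probability $y_n$. It is at most 1 with probability $1-y_n\ge1/4$. Also $\mathbf E(y_{n+1}\mid\mathbf F_n)\le2y_n$. Since $J$ has conditional mean one,
$$1-\mathbf E(\sqrt J\mid\mathbf F_n)\ge\tfrac12\operatorname{Var}(\sqrt J\mid\mathbf F_n)\ge\frac cn\min(Y_n,1/Y_n).$$
Summing the expected decrements of the positive supermartingale $\sqrt W$ gives
$$\mathbf E\sum_{N\le n<\tau}\frac1n\sqrt{W_n}\,\min(Y_n,1/Y_n)\le C .$$

Let $\sigma$ be the first $n\ge N$ with $Y_n\le\Lambda^{-2}$, or $Y_n>\Lambda N$, or $A_n>K$, or $n=\tau$. Before $\sigma$ we have $W_n\ge Y_n/(\Lambda N)$. Therefore
$$\sqrt{W_n}\min(Y_n,1/Y_n)\ge(\Lambda N)^{-1/2}\min\big(\Lambda^{-3},(\Lambda N)^{-1/2}\big)=\frac1{\Lambda N}.$$
So $\mathbf E\log(\sigma/N)\le C\Lambda N$, and we may assume $\log\sigma\le t+\Lambda^2e^t$.

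By (16) and $h>2$, this is at most $t'/t$. In particular $\sigma<\tau$. In view of (18) and $\Omega_K$, we must have $Y_\sigma\le\Lambda^{-2}$. Now (19) gives $U'/t'\ge w-C/t$, as required.

Finally, in all cases $U'\ge t'(G_k(h_0)-t^{-1/3})$ is large. So $y_\tau<\eta$, and the passage ends by (iii). □

### Iteration of the return map

**Lemma 7** *Let all $\ell_k\le1$.*

*(a) If (6) holds, the iterates $G^j(h)$ tend to zero for every $h>0$.*

*(b) If (6) fails, there is an $h_0>0$ with the following property. For every $q\in(0,1)$ there are $\epsilon>0$ and $h_1,h_2,\ldots\ge h_0$ such that $h_1<w_1$ and*
$$G_j(h_j)\ge h_{j+1}+\epsilon q^j\qquad\text{for all }j\ge1 .$$

**Proof:** (a) The iterates are positive and strictly decreasing. If $\ell_k=1$, the map $G_k$ takes at most two values on $(1,\infty)$. During the iteration it is therefore applied to arguments above 1 only finitely often, since otherwise a value of $G^j(h)$ would repeat. So eventually each $G_k$ is applied only on a closed interval on which it is continuous. The limit is thus a fixed point of $G$, and by (6) it is zero.

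(b) Suppose first that $G(h_1)>h_1$ for some $h_1>0$. Then $h_1<w_1$. By left continuity we can successively choose positive $h_2<G_1(h_1)$, $h_3<G_2(h_2)$ and $h_4<G_3(h_3)$, so close to these bounds that $G_4(h_4)>h_1$. The periodic extension has the required properties.

It remains to treat the case where $G(h)\le h$ for all $h$, and $G(b_1)=b_1$ for some $b_1>0$. The sequence $b_{j+1}=G_j(b_j)$ has period four. We claim that $b_k<1$ whenever $\ell_k=1$.

If $\ell_k=1$ and $b_k>1$, then $G_k$ is constant on a left neighbourhood of $b_k$. By left continuity, $G$ equals $b_1$ on a left neighbourhood of $b_1$. This contradicts $G(h)\le h$. Hence $\rho_j(b_j)>0$ for all $j$, and so $h>b_j$ implies $G_j(h)>b_{j+1}$. If now $\ell_k=b_k=1$, the upward jump of $G_k$ at 1 gives $\inf_{h>b_1}G(h)>b_1$. This is again a contradiction, and the claim follows.

By the claim, near $b_j$ the map $G_j$ is a maximum of finitely many smooth functions with positive derivatives. Its right derivative $\alpha_j$ at $b_j$ is therefore at least its left derivative. Since $G(h)\le h$, the left derivative of $G$ at $b_1$ is at least one. Thus $\alpha_1\alpha_2\alpha_3\alpha_4\ge1$.

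Choose $0<\alpha'_j<\alpha_j$, of period four, with $\alpha'_1\alpha'_2\alpha'_3\alpha'_4=q^4$. Put
$$h_j=b_j+\delta\,\alpha'_1\cdots\alpha'_{j-1}.$$
The products lie between two positive multiples of $q^j$. For small $\delta>0$ and all $j$,
$$G_j(h_j)-h_{j+1}\ge\tfrac12(\alpha_j-\alpha'_j)\,\delta\,\alpha'_1\cdots\alpha'_{j-1}.$$
Also $b_1=\Gamma_4(\rho_4(b_4))<\Gamma_4(0)\le w_1$, so $h_1<w_1$ for small $\delta$. Take $h_0=\min_jb_j$. □

**Proof of Theorem 2:** *Assume that (6) holds.* Put $h_1=\bar\pi+1$ and $h_{j+1}=G_j(h_j)$. By Lemma 7(a) there is an $r\ge1$ with $h_{r+1}<\kappa$. Put $L_{r+1}=1$. Choose $L_r,\dots,L_1$ in turn by Lemma 5, with $h=h_j$, $L'=L_{j+1}$ and $\epsilon=1/(2r)$.

By (1), every path satisfies $p_k(n)\ge cn^{-\bar\pi}$. So if $p(N)\in S_1$ and $N$ is large, then $U\le h_1t-L_1$. Follow up to $r$ consecutive passages from round $N$, stopping early if one of them ends by (i) or (ii). By Lemmas 2 and 5, with probability at least $1/2-O(r/N)$ one of two things happens:

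- some passage ends by (ii); or
- the $r$-th passage ends in $S_{r+1}$ with $U'\le\kappa t'$.

In either case the process reaches a round $n\ge N$ with $\min_kp_k(n)\ge n^{-\kappa}$. By Lemma 1, for all large $N$,
$$\mathbf P(\mathcal B\mid\mathbf F_N)\le3/4\qquad\text{on }\{p(N)\in S_1\}.$$

By the proof of Proposition 2, almost every path in $\mathcal B$ visits $S_1$ infinitely often. By Lévy's zero-one law, $\mathbf P(\mathcal B\mid\mathbf F_N)\to1$ almost surely on $\mathcal B$. Hence $\mathbf P(\mathcal B)=0$.

*Assume that (6) fails.* Take $h_0$ from Lemma 7(b). Take $c,C,t_0$ from Lemma 6, valid for all four $k$. Put $q=(1+c)^{-1/3}$, and take $\epsilon$ and $(h_j)$ from Lemma 7(b).

Let the players choose the profile $(4,1)$ in all rounds before a large round $m$. Then $p_3(m)\le Cm^{-w_1}$, and $p_4(m)$ is close to one. Next let them choose $(1,2)$ until the first round $N$ with $p_4(N)\le1/2$. Each such round $n$ multiplies $p_4$ by $n/(n+w_2)$ and decreases $p_3$. So $N\le Cm$, $p(N)\in S_1$ and $p_3(N)\le CN^{-w_1}$. This history has positive probability.

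Write $(t_j,U_j)$ for the variables $(t,U)$ of the $j$-th passage from round $N$ on. Since $h_1<w_1$, for large $m$ we have $t_1\ge t_0$, $\ U_1/t_1\ge h_1+t_1^{-1/3}$ and $2t_1^{-1/3}\le\epsilon q$.

Suppose that the $j$-th passage starts in $S_j$ with
$$t_j\ge(1+c)^{j-1}t_1,\qquad U_j/t_j\ge h_j+t_j^{-1/3}.\tag{20}$$
Then $2t_j^{-1/3}\le\epsilon q^j$. By Lemma 6, with conditional probability at least $1-Ct_j^{-1/2}$, the next passage starts in $S_{j+1}$ with $t_{j+1}\ge(1+c)t_j$ and
$$U_{j+1}/t_{j+1}\ge h_{j+1}+\epsilon q^j-t_j^{-1/3}\ge h_{j+1}+t_{j+1}^{-1/3}.$$
This is (20) for $j+1$.

The failure probabilities sum to $O(t_1^{-1/2})$, which is less than $1/2$ for large $m$. So with positive probability (20) holds for all $j$. On this event $U_j\to\infty$, so $V(p(n))$ is unbounded. Proposition 1 gives $\mathbf P(\mathcal B)>0$. □
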